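# RASE: How Much of the Same-Path Benchmark Can a Rollout Scheduler Secure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong et al. (2026b) compare rollout schedulers with a same-path benchmark: the best plan in hindsight when each rollout is valued at its prompt's current rate and cumulative exposure. Their guarantee is informative only when the rates barely move. We study this benchmark without that restriction. If every prompt's success probability is nondecreasing, the optimal competitive ratio is $\Theta(\kappa+\sqrt{\log(2+\Lambda)})$. Here $\kappa$ is the ratio of round capacity to average round budget, and $\Lambda$ is the largest possible exposure measured in saturation units. The ratio is attained by RASE, a randomized scheduler that never spends ahead of the uniform schedule. Deterministic schedulers have a ratio exponential in $\Lambda$ when the per-prompt cap is fixed. For arbitrary paths with variation $V\le1$ and saturation parameter $\lambda$, the minimax regret per prompt is $(1/e+o(1))\ln(\lambda V)$ as $\lambda V\to\infty$. To first order, this is the largest value the benchmark can take.

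**Keywords:** Rollout Optimization, Online Resource Allocation, Competitive Analysis, Nonstationarity

## 1. Introduction

In reinforcement learning with verifiable rewards, a prompt supplies reward contrast only while the policy sometimes solves it and sometimes fails. Adaptive rollout methods direct generation toward such prompts. CERO (Zong et al. 2026b) does so over a whole training horizon, using a saturating utility of cumulative exposure. For time-varying rates, its authors introduce a same-path benchmark and bound the regret by an expression linear in the total variation of the rates.

That bound becomes trivial once the variation reaches $1/8$. Yet if the rate is the reward variance $p(1-p)$, one prompt whose success probability $p$ climbs from $0$ through $1/2$ to $1$ already contributes variation $1/2$. This leaves a basic question:

> *When the rates move as much as learning makes them move, what fraction of the same-path benchmark can an online scheduler guarantee?*

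There are two obstacles. The familiar one is that budget spent early is unavailable later. The second is particular to this benchmark. Exposure accumulates whether or not a rollout is informative, so training on a prompt while its rate is low can destroy its value at the peak. Waiting is also risky, because the scheduler does not know how high the peak will be.

RASE (Randomized Admission with Staged Entry) treats the two obstacles separately. Each prompt has its own randomized admission rule, and a fixed round quota is filled in order of current rates. We obtain three results.

- When success probabilities are nondecreasing, the optimal competitive ratio is $\Theta(\kappa+\sqrt{\log(2+\Lambda)})$. The costs of the two obstacles add rather than multiply (Theorem 1).
- Randomization is essential for this ratio. A deterministic variant still achieves a pathwise factor $O(\kappa)$ with an additive loss of one per prompt (Theorem 2).
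- For arbitrary paths, we identify the minimax regret under large drift, including its leading constant (Theorem 3).

**Relation to prior work.** The results connect adaptive rollout allocation, adversarial resource allocation, and online selection. Appendix A reviews these areas and credits the techniques we borrow. To our knowledge, the competitive ratio of the same-path benchmark has not been studied before.

## 2. Same-Path Rollout Optimization

### 2.1. Problem Formulation

We use the model of Zong et al. (2026b). There are $M$ prompts and $K$ rounds. A plan gives $N_{i,k}\in\{0,\dots,N\}$ units to prompt $i$ in round $k$. It uses at most $C$ units per round and $B$ units in total, where $N,C,B$ are positive integers. The exposure of prompt $i$ is $z_{i,k}=\sum_{t\le k}N_{i,t}$. For a saturation parameter $\lambda>0$, set
$$
R=\frac BM,\qquad \bar B=\frac BK,\qquad Z=KN,\qquad \bar c=\frac\lambda R .
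$$
A path specifies $q_{i,k}\in[0,1/4]$. We work with the scaled rates $c_{i,k}=4\bar c\,q_{i,k}\in[0,\bar c]$. The same-path value of a plan is
$$
\sum_{i,k}\left(e^{-c_{i,k}z_{i,k-1}}-e^{-c_{i,k}z_{i,k}}\right).
$$
Let $\mathsf{OPT}$ be the largest value of a feasible plan, and let $\mathsf{ALG}$ be the scheduler's value. Throughout, we assume
$$
N\le\bar B\le C\le\min\{B,MN\},\qquad \bar B\le M,\qquad \bar cN\le1. \tag{1}
$$
The last condition says that one round cannot saturate a prompt. Define
$$
\kappa=\frac C{\bar B},\qquad \Lambda=\bar cZ,\qquad L=\max\{1,\log_2\Lambda\},\qquad H=\lceil\sqrt L\rceil,\qquad b=\lfloor\bar B\rfloor .
$$
The CERO experiments satisfy (1), with $\kappa\approx1.03$ and $\Lambda\approx140$.

### 2.2. Learning paths and online schedulers

A *learning path* has $q_{i,k}=p_{i,k}(1-p_{i,k})$, with each $p_{i,k}\in[0,1]$ nondecreasing in $k$. Equivalently, each prompt's rates are *single-peaked*: nondecreasing and then nonincreasing. Peaks may differ across prompts in both time and height.

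A scheduler observes the round-$k$ rates before acting in round $k$ and may randomize. The path is fixed in advance. The scheduler has *ratio* $r$ on a class of paths if $\mathsf{OPT}\le r\,\mathbb E\,\mathsf{ALG}$ on every path in the class. Our lower bounds also apply to schedulers that observe less.

The variation of a path is $V_K=\sum_{k<K}\max_i|q_{i,k+1}-q_{i,k}|$. In our notation, Theorem 2 of Zong et al. (2026b) bounds CERO's regret per prompt by the smaller of $\lambda$ and a sum containing the drift term $4(\lambda+\Lambda)V_K$.

### 2.3. Unit values

A unit given at rate $c$ after $z$ earlier units is worth
$$
w(c,z)=(1-e^{-c})e^{-cz}=\int_z^{z+1}ce^{-cs}\,ds .
$$
This value is nonincreasing in $z$, so deleting units never lowers the value of those that remain. Call the unit *fresh* if $cz\le1$. Since $c\le1$,
$$
w(c,z)\le c\ \text{ always},\qquad w(c,z)\ge \frac{1-1/e}{e}\,c\ge\frac c5\ \text{ for a fresh unit}. \tag{2}
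$$

## 3. Single-Prompt Admission Rules

Suppose one prompt is offered at most $Z$ units, one at a time, at rates $c_1,\dots,c_T\in[0,\bar c]$. The number $T$ is unknown. The best value in hindsight is
$$
F=\max_{n,\ t_1<\dots<t_n}\ \sum_{j=1}^n w(c_{t_j},j-1).
$$
By Section 2.3, $F$ is subadditive under any partition of the offers.

An *admission rule* decides on each offer immediately. It accepts only units that are fresh given its earlier acceptances. Its *score* is the expected sum of the accepted rates. The rule is *$r$-efficient* on a class of sequences if $F\le r\cdot\text{score}$ throughout the class.

**Falling rates.** The *greedy rule* accepts every fresh offer.

**Proposition 1 (Greedy admission).** *The greedy rule is $9$-efficient on nonincreasing sequences. Applied to a randomly chosen dyadic class of rates, it is $4(\lceil L\rceil+1)$-efficient on all sequences.*

**Rising rates.** Divide a nondecreasing sequence into *runs*. A run that starts at offer $t_0$ continues while $(t-t_0)c_t\le1$. The first offer violating this inequality starts the next run. The *weight* of a run is the sum of its rates. A rule that starts accepting anywhere in a run can take the rest of that run with fresh units.

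To choose where to start, let offer $t$ occupy the interval $[x_{t-1},x_t)$, where $x_t=c_1+\dots+c_t$. Each run then occupies an interval whose length is its weight. Moving from left to right, we divide $[0,x_T)$ into consecutive *stages* $h=H,H-1,\dots,1$ and construct a measure $\nu$. A *piece* is a nonempty intersection of a stage with a run. Put
$$
\delta_h=2^{-h-1},\qquad \eta_h=2\ln(H/h).
$$
For $x$ in a stage-$h$ piece with left endpoint $y$, define
$$
\nu([y,x])=a(x):=\frac hH\exp\left(\frac{\eta_h(x-y)}{\delta_h}\right). \tag{3}
$$
Thus each piece begins with an atom of mass $h/H$. Stage $h$ ends when the integral of $a$ over the stage reaches $\delta_h$. After stage $1$, both $a$ and $\nu$ vanish.

The *staged-entry rule* draws $u$ uniformly from $[0,5H]$. It waits for the first offer $t$ with $\nu([0,x_t))>u$, accepts that offer and the rest of its run, and accepts nothing else. The rule is online because $\nu([0,x_t))$ depends only on $c_1,\dots,c_t$.

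**Proposition 2 (Staged entry).** *On nondecreasing sequences, $F\le1$ and the staged-entry rule is $100H$-efficient.*

The square root has a simple origin. A run of weight $2^{-h}$ ends only after the rate has doubled $h$ times. Ending one run at each of $H$ scales therefore takes about $H^2/2$ doublings, and only about $L$ are available.

**Single-peaked rates.** Split the offers at their first strict decrease. The *combined rule* flips a fair coin. It either applies staged entry to the first part or applies the greedy rule to the second part. By subadditivity, it is $200H$-efficient on single-peaked sequences. Both propositions are proved in Appendix E.

## 4. RASE Algorithm

**Round-level offers.** Each prompt has an independent copy of the combined rule. On receiving an offer, the rule reports its acceptance probability $\mu$, averaged over its own coins. This probability is determined by the rates offered so far. RASE uses the reported probabilities to decide when to stop making offers, so the offers do not depend on the coins.

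**Quota enforcement.** Accepted offers become requests. If the requests exceed the quota, a random subset is executed. The rules are not told which requests were dropped.

> **Algorithm 1. RASE: Randomized Admission with Staged Entry**
>
> For $k=1,\dots,K$:
>
> 1. List $N$ copies of every prompt in nonincreasing order of $c_{i,k}$, with fixed tie-breaking.
> 2. Offer the copies in this order to their prompts' rules. Stop when this round's reported probabilities sum to at least $b$, or when the list ends.
> 3. If there are at most $b$ requests, execute all of them. Otherwise execute a uniformly random subset of size $b$.

The resulting plan is always feasible, since $b\le C$ and $Kb\le B$.

## 5. Performance Guarantees

**Learning paths.** Our main result determines the optimal ratio up to absolute constants, for all parameters satisfying (1).

**Theorem 1 (Optimal competitive ratio).** *The optimal ratio on learning paths is $\Theta(\kappa+\sqrt L)$. More precisely:*

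*(a) RASE has ratio $40\kappa+4000H$.*

*(b) No scheduler has ratio below $\max\{1,\ \lfloor\kappa/2\rfloor,\ \tfrac18\lfloor\sqrt{L/2}\rfloor\}$.*

Part (a) uses a fixed round quota, while part (b) allows arbitrary pacing. Spending ahead of the uniform schedule therefore improves the worst-case ratio by at most a constant factor. The constants have not been optimized. Appendices B and C contain the proofs.

Neither exact observation nor exact monotonicity is needed.

**Corollary 1 (Approximate rates).** *Let $\beta\ge1$ be known. Suppose the scheduler sees only proxies $\hat c_{i,k}$, fixed in advance. Suppose also that both $c_{i,k}$ and $\hat c_{i,k}$ lie in $[c^\circ_{i,k}/\beta,\ \beta c^\circ_{i,k}]$ for some learning path $c^\circ$. Then the ratio $\lceil\beta^6\rceil^2(40\kappa+4000H)$ is attainable.*

**Pathwise guarantees.** During training, the rates may respond to the schedule. A guarantee for a deterministic scheduler holds on whichever path is realized, so it covers this case.

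**Theorem 2 (Deterministic schedulers).**

*(a) No deterministic scheduler has ratio below $e^{\Lambda/N-1}$ on learning paths.*

*(b) Replace the combined rule in RASE by its greedy branch. The resulting scheduler is deterministic, and on every learning path*
$$
\mathsf{OPT}\le(45+10\kappa)\,\mathsf{ALG}+M .
$$

Part (a) applies in particular to CERO supplied with exact rates and fixed tie-breaking. Part (a) is proved in Appendix C and part (b) in Appendix B.

**Arbitrary paths.** Define the minimax regret per prompt by
$$
\mathcal R(V)=\inf_{\text{schedulers}}\ \sup_{\text{paths with }V_K\le V}\frac{\mathsf{OPT}-\mathbb E\,\mathsf{ALG}}M .
$$

**Theorem 3 (Large-drift regret).** *Let $D=\lambda\min\{V,1\}$.*

*(a) Every path with $V_K\le V$ has $\mathsf{OPT}/M\le\frac1e\ln(1+D)+3$.*

*(b) For every $\varepsilon>0$ there is a $D_0$, depending only on $\varepsilon$, such that $\mathcal R(V)\ge(\frac1e-\varepsilon)\ln D$ whenever $D\ge D_0$.*

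*(c) The ratio $O(\kappa+L)$ is attainable on all paths.*

Regret therefore grows logarithmically in the drift, whereas the earlier bound is linear. Parts (a) and (b) also show that a scheduler that allocates nothing is minimax optimal to first order, even when $\kappa=1$. In particular, Theorem 2(b) cannot extend to arbitrary paths. Parts (a) and (b) are proved in Appendix D, and part (c) in Appendix B.

## 6. Conclusion

On learning paths, the price of not knowing future rates is $\Theta(\kappa+\sqrt L)$. The first term comes from the shared budget and the second from premature exposure. When rates may oscillate, almost the entire benchmark can be out of reach. For arbitrary paths we have determined the large-drift regret but not the optimal ratio, which lies between $\Omega(\kappa+\sqrt L)$ and $O(\kappa+L)$. All results concern the surrogate allocation objective, and we make no claim about downstream accuracy.

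## Appendix A. Related Work

**Adaptive rollout allocation.** Nguyen et al. (2026) and Wang et al. (2026) divide a batch budget among prompts. Zong et al. (2026a) introduce a horizon-level budget and prove a regret bound for fixed utilities. The closest work is Zong et al. (2026b), from which we take the model, the benchmark and the variation measure. Their bound permits arbitrary additive proxy errors and addresses small drift. Our upper bounds require multiplicatively accurate rates and impose no bound on drift.

**Adversarial resource allocation.** For rewards that are separable over time, the loss of a factor of order $\kappa$ is known (Balseiro and Gur 2019, Balseiro et al. 2023). Our proof of that part of Theorem 1(b) is their spend-or-save argument. Braverman et al. (2026) obtain near-optimal regret against experts with restricted spending patterns. Devanur and Jain (2012) treat fixed concave functions of accumulated bids, where a worthless assignment causes no saturation. In the same-path objective it does, so these results do not apply directly. Lin et al. (2022) reduce multiple inventories to a single inventory by dividing each round's allowance. Algorithm 1 has a similar two-level structure, and its last step is standard contention resolution (Chekuri et al. 2014).

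**Online selection.** Letting a commitment probability grow exponentially with observed progress is an idea of Awerbuch et al. (1996). What is new in staged entry is the calibration across scales through inequality (5) below, which produces the square root. The second rule in Proposition 1 uses classify-and-randomly-select (Awerbuch et al. 1994). For independent continuous observations, online selection achieves a constant fraction of the longest increasing subsequence (Samuels and Steele 1981). Lemma 2 constructs correlated words for which it does not, by recursive amplification in the spirit of Bartal et al. (1996).

## Appendix B. Proofs of the Competitive Guarantees

Let $P_k$ be the sum of $\mu c$ over the offers of round $k$, and let $P=\sum_kP_k$. Let $F_i$ be the hindsight value of the offers made to prompt $i$. These quantities are deterministic given the path, and $P$ is the sum of the rules' scores.

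**Lemma 1 (Reduction to one prompt).** *With any independent admission rules, Algorithm 1 satisfies*
$$
\mathbb E\,\mathsf{ALG}\ge P/20,\qquad \mathsf{OPT}\le2\kappa P+\sum_iF_i .
$$
*With deterministic rules, $\mathsf{ALG}\ge P/5$.*

*Proof.* Condition on a particular offer being accepted, and let $X$ be the number of requests in its round. Its own prompt makes at most $N\le b$ requests. The other prompts are independent of the conditioning and make at most $b+1$ requests in expectation. Hence $\mathbb EX\le3b$. By Jensen's inequality, the request is executed with probability
$$
\mathbb E\min\{1,b/X\}\ge\mathbb E\frac b{b+X}\ge\frac14 .
$$
Dropping requests only lowers exposures, so every executed unit is fresh. The first bound now follows from (2). With deterministic rules, each $\mu$ is $0$ or $1$, so no request is dropped and $\mathsf{ALG}\ge P/5$.

For the second bound, identify the units of an optimal plan with distinct copies in the lists, taking each prompt's earliest copies. The offered units of prompt $i$ form a subsequence of its offers. By Section 2.3, they contribute at most $F_i$.

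If some copy is not offered in round $k$, let $\theta_k$ be the last rate offered. The stopping condition gives $P_k\ge b\theta_k$. The optimal plan has at most $C$ unoffered units in this round, each worth at most $\theta_k$. They contribute at most $(C/b)P_k\le2\kappa P_k$. Summing proves the bound. ∎

*Proof of Theorem 1(a).* Repeating or deleting entries preserves single-peakedness. Thus $\sum_iF_i\le200HP$, and Lemma 1 applies. ∎

*Proof of Theorem 2(b).* The rising part of each prompt's offers has hindsight value at most $1$, by Proposition 2. Proposition 1 then gives $\sum_iF_i\le M+9P$. Apply the deterministic case of Lemma 1. ∎

*Proof of Theorem 3(c).* Use the second rule of Proposition 1 in Lemma 1. ∎

*Proof of Corollary 1.* Fix a prompt. Let $\tilde c_k$ be the running maximum of its proxies, until the first round $k^*$ with $\hat c_{k^*}<\tilde c_{k^*-1}/\beta^2$. For $k\ge k^*$, let $\tilde c_k=\min\{\hat c_{k^*},\dots,\hat c_k\}$. This sequence is single-peaked and can be computed online.

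Before $k^*$ we have $\hat c_k\le\tilde c_k\le\beta^2\hat c_k$. The definition of $k^*$ forces $c^\circ_{k^*}<c^\circ_{k'}$ for some $k'<k^*$, so $c^\circ$ is nonincreasing from $k^*$ onward. Consequently $c^\circ_k/\beta\le\tilde c_k\le\beta^3c^\circ_k$ in every round. With $\gamma=\lceil\beta^6\rceil$, the learning path $c^+=\min\{\bar c,\beta^2\tilde c\}$ satisfies $c\le c^+\le\gamma c$.

Run RASE on $c^+$. Its units are also fresh for $c$, so its expected true value is at least $P/(20\gamma)$. Next, deal each prompt's units in an optimal plan cyclically into $\gamma$ plans, all of which are feasible. Since $w(c^+,\lfloor z/\gamma\rfloor)\ge w(c,z)$,
$$
\mathsf{OPT}(c)\le\gamma\,\mathsf{OPT}(c^+)\le\gamma(2\kappa+200H)P. \qquad ∎
$$

## Appendix C. Proofs of the Lower Bounds on Learning Paths

Each construction starts from a path with nondecreasing rates. *Truncating* it means setting all later rates to zero, which gives a learning path. A scheduler cannot anticipate the truncation.

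*Proof of Theorem 1(b).* Let the scheduler have ratio $r$. Clearly $r\ge1$.

**The budget term.** Let $n=\lfloor\kappa/2\rfloor\ge1$. Use $n$ phases of $\lceil B/C\rceil\le2B/C$ rounds each, which fit in $K$ rounds. In phase $j$, every prompt has rate $c_j=\bar c\,\delta^{n+1-j}$, where $\delta>0$ is small.

In some phase $j$, the scheduler spends at most $B/n$ units in expectation. Truncate after that phase. Then $\mathbb E\,\mathsf{ALG}\le Bc_j(1/n+\delta)$. Spending the whole budget in phase $j$ is feasible by (1) and earns $(1-o(1))Bc_j$ as $\delta\to0$. Hence $r\ge n$.

**The exposure term.** Let $n=\lfloor\sqrt{L/2}\rfloor\ge1$, so that $4^{n^2}\le\Lambda$. Only one prompt has nonzero rates. For $1\le j\le n$, set
$$
s_j=N\left\lceil\frac1{\bar cN}\right\rceil4^{n(n-j)},\qquad v_j=2^{j-n},\qquad c_j=\frac{v_j}{s_j}.
$$
Phase $j$ lasts $s_j/N$ rounds and has rate $c_j$. Since $1/\bar c\le s_n\le2/\bar c$, the rates increase to at most $\bar c$. Also $\sum_js_j\le2s_1\le4^{n^2}/\bar c\le Z$, so the phases fit in $K$ rounds.

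Let $G_j\le v_j$ be the scheduler's gain in phase $j$. Consider the first phase $j$, if any, in which it gives the prompt at least $s_j/n$ units. Every earlier phase $i$ has $G_i\le v_i/n$. In every later phase $i$, the exposure $z$ satisfies
$$
c_iz\ge\frac{c_{j+1}s_j}n=\frac{v_{j+1}4^n}n\ge\frac{2^n}n\ge\ln n,
$$
so again $G_i\le v_i/n$. Therefore $\sum_iG_i/v_i\le2$ in every realization.

On the path truncated after phase $j$, taking that phase alone earns $1-e^{-v_j}\ge v_j/2$. Thus $r\sum_{i\le j}\mathbb EG_i\ge v_j/2$. Divide by $v_j$ and sum over $j$. Since $\sum_{j\ge i}1/v_j\le2/v_i$,
$$
\frac n2\le2r\sum_i\frac{\mathbb EG_i}{v_i}\le4r. \qquad ∎
$$

*Proof of Theorem 2(a).* Give one prompt the rates $c_k=\bar c\,\delta^{K-k}$ and the others rate zero. If the scheduler skips this prompt in some round $k$, truncate after that round. Then $\mathsf{ALG}\le B\delta c_k$ and $\mathsf{OPT}\ge c_k/2$.

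A scheduler with finite ratio must therefore serve the prompt in every round once $\delta$ is small. In that case
$$
\mathsf{ALG}\le B\delta\bar c+e^{-\bar c(K-1)}(1-e^{-\bar cN}),\qquad \mathsf{OPT}\ge1-e^{-\bar cN}.
$$
Letting $\delta\to0$ shows that its ratio is at least $e^{\bar c(K-1)}\ge e^{\Lambda/N-1}$. ∎

## Appendix D. Proof of the Large-Drift Regret

### D.1. Size of the Benchmark

*Proof of Theorem 3(a).* Each prompt's rates lie in an interval $[c_0,c_0+\Delta]$ with $c_0\ge0$ and $\Delta=4D/R$. For $c$ in this interval and $s>0$,
$$
ce^{-cs}\le c_0e^{-c_0s}+(c-c_0)e^{-(c-c_0)s}\le c_0e^{-c_0s}+\min\left\{\Delta,\frac1{es}\right\}.
$$
Integrating, a prompt with final exposure $z$ earns at most $1+\frac1e\left(1+\ln(1+e\Delta z)\right)$. The mean final exposure is at most $R$. By concavity,
$$
\frac{\mathsf{OPT}}M\le1+\frac{1+\ln(1+4eD)}e\le3+\frac{\ln(1+D)}e. \qquad ∎
$$

### D.2. Increasing Subsequences That Cannot Be Followed

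A *selector* reads a word letter by letter and irrevocably picks a nondecreasing subsequence. It may use private randomness.

**Lemma 2 (Offline–online separation).** *For every $\varepsilon>0$ there are integers $n,\ell$ and a random word of length at most $\ell$ over $\{1,\dots,n\}$ with two properties. Its longest strictly increasing subsequence has expected length at least $(1-\varepsilon)n$. Every selector picks at most $\varepsilon n$ letters in expectation.*

*Proof.* Fix an integer $d\ge2$, and split $d^3$ letters into $d$ consecutive blocks of $d^2$ letters. The *base word* treats the blocks in increasing order. For each block, first write its largest $d^2-d$ letters in increasing order. Then, independently with probability $1-1/d$, write the whole block in increasing order. The longest increasing subsequence has expected length $d(d^2-1)=d^3(1-d^{-2})$.

Suppose a selector picks a letter during a block's first pass. Its picks from that block then lie among $d^2-d$ letters, with at most one repetition. If it picks nothing in the first pass, it gets at most $(1-1/d)d^2$ letters from the block in expectation. A block not yet begun therefore yields at most $d^2-d+1$ picks in conditional expectation, and any block yields at most $d^2$. From any letter onward, including that letter, the conditional expected number of picks is at most
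$$
A=d^2+(d-1)(d^2-d+1)=d^3-(d-1)^2\le d^3\left(1-\frac1{4d}\right).
$$

Take the base word as level $1$. To form level $j+1$, replace each occurrence of a letter $y$ in the level-$j$ word by an independent base word over $\{y\}\times\{1,\dots,d^3\}$. Order the new alphabet lexicographically. The expected length of the longest increasing subsequence is multiplied by at least $d^3(1-d^{-2})$.

A selector at level $j+1$ induces one at level $j$: simulate the inserted words privately, and pick an occurrence of $y$ whenever anything is picked from its inserted word. From its first pick onward, each inserted word yields at most $A$ picks in conditional expectation. By induction, a selector at level $j$ picks at most $A^j$ letters in expectation.

Set $j=\lceil d^{3/2}\rceil$ and $n=d^{3j}$. As $d\to\infty$, we have $(1-d^{-2})^j\to1$ and $(1-1/(4d))^j\to0$. ∎

### D.3. Embedding the Word in a Rate Path

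*Proof of Theorem 3(b).* We may assume $V\le1$, so that $D=\lambda V\le R$ by (1). Take the word of Lemma 2 and set
$$
Q=\left\lfloor\left(\frac D{8\ell^2}\right)^{1/n}\right\rfloor,\qquad m_y=\left\lceil\frac{\ell R}D\right\rceil Q^y\quad(0\le y\le n).
$$
Assume $D$ is large enough that $Q\ge2$. An *epoch* consists of $\lceil M/b\rceil\le4K/R$ rounds. Within one epoch, every prompt can receive one unit using at most $b$ units per round.

Replace each occurrence of a letter $y$ by a *sweep* of epochs labeled $m=m_{y-1}+1,\dots,m_y$. In an epoch labeled $m$, every prompt has rate $1/m$. After the word ends, all rates are zero.

**Validity of the path.** There are at most $\ell m_n\le R/4$ epochs, so the path fits in $K$ rounds. All rates are at most $1/m_0\le\bar c$. Each sweep, together with the jump following it, has variation at most $2/m_0$ in the scaled rates. Hence $V_K\le2\ell/(4\bar cm_0)\le V$.

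**The benchmark.** Choose a longest strictly increasing subsequence. Give every prompt one unit in each epoch of the corresponding sweeps. The labels used are strictly increasing, so the exposure before label $m$ is at most $m-1$. That unit is worth at least
$$
w(1/m,m-1)=\frac{e^{1/m}-1}e\ge\frac1{em}.
$$
Each chosen sweep thus earns at least $\frac1e\ln\frac{m_y+1}{m_{y-1}+1}\ge\frac1e\ln(Q/2)$ per prompt. Therefore
$$
\frac{\mathbb E\,\mathsf{OPT}}M\ge\frac{(1-\varepsilon)n}e\ln(Q/2).
$$

**The scheduler.** Fix a prompt and a sweep with letter $y$. Its rates lie in $[1/m_y,1/m_{y-1}]$. Write the gain as an integral of $ce^{-cs}$ over the exposures $s$ traversed, and split it into three ranges.

- For $s\le m_{y-1}$, the integrand is at most $1/m_{y-1}$. This range contributes at most $1$.
- For $s\ge m_y$, the integrand is at most $e^{-s/m_y}/m_y$, because $ce^{-cs}$ decreases in $c$ for $c\ge1/s$. This range contributes at most $1$.
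- For $m_{y-1}<s<m_y$, the integrand is at most $1/(es)$. This range contributes at most $\frac1e\ln Q$.

Pick the letter if, during its sweep, the prompt receives a unit at an exposure in $[m_{y-1},m_y)$. The third range contributes only in that case. Exposure never decreases, and the decision does not depend on later letters, so this defines a selector. Lemma 2 gives
$$
\frac{\mathbb E\,\mathsf{ALG}}M\le2\ell+\frac{\varepsilon n}e\ln Q .
$$
Finally, $n\ln Q=\ln D-O_\varepsilon(1)$. Some path in the support therefore has regret per prompt at least $\frac{1-2\varepsilon}e\ln D-O_\varepsilon(1)$. This exceeds $(\frac1e-\varepsilon)\ln D$ for large $D$. ∎

## Appendix E. Proofs of the Admission Propositions

*Proof of Proposition 1.* Offers with rates in a class $(\theta/2,\theta]$ have hindsight value at most
$$
\int_0^\infty\theta e^{-\theta s/2}\,ds=2. \tag{4}
$$

Let the sequence be nonincreasing, and let $S$ be the greedy score. By (2), the accepted offers have hindsight value at most $S$. Suppose an offer in the class $(2^{-j-1},2^{-j}]$ is rejected, where $j\ge0$. Then more than $2^j$ offers have been accepted, all at rates above $2^{-j-1}$. Those whose position among the acceptances lies in $(2^{j-1},2^j]$ contribute at least $1/4$ to $S$. These position sets are disjoint for different $j$, so at most $4S$ classes contain a rejection. Subadditivity and (4) give $F\le S+8S$.

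For an arbitrary sequence, let $m=\lceil L\rceil$. Use the classes $(\bar c2^{-j-1},\bar c2^{-j}]$ for $0\le j<m$, together with $[0,\bar c2^{-m}]$. Choose one uniformly and apply the greedy rule to its offers alone.

If no offer in the class is rejected, the score is at least the class's hindsight value. This always happens in the last class, because $\bar c2^{-m}Z\le1$. A rejection in a class $(\theta/2,\theta]$ means that more than $1/\theta$ of its offers were accepted. The score then exceeds $1/2$, which is a quarter of the bound (4). Averaging over the $m+1$ classes proves the claim. ∎

*Proof of Proposition 2.* Let run $j$ have first rate $\rho_j$, weight $W_j$ and $n_j$ offers. Put $W=\max_jW_j$. The case $W=0$ is trivial, so assume $W>0$. If run $j$ is followed by another run, then $n_j\rho_{j+1}>1$ and $n_j\rho_j\le W_j$. Hence $\rho_j\le W_j\rho_{j+1}$ and $\rho_2>1/Z$. Whenever $J\ge2$ and run $J+1$ exists,
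$$
\prod_{j=2}^JW_j\ge\frac{\rho_2}{\rho_{J+1}}\ge\frac1\Lambda. \tag{5}
$$

**Step 1: $F\le\min\{1,5W\}$.** For $c\le c'$, we have $w(c,z)\le e^{-cz}-e^{-c'(z+1)}$. By telescoping, units selected from exposure $z$ onward at nondecreasing rates of at least $\rho$ are worth at most $e^{-\rho z}$ in total. In particular, $F\le1$.

Fix a selection, and let $z_j$ count its units before run $j$. Let $j$ be the last run with $z_j\rho_j\le1$; it exists because $z_1=0$.

- Runs up to $j-2$ contribute at most $z_j\rho_{j-1}\le W$.
- Runs $j-1$, $j$ and $j+1$ contribute at most $3W$.
- If run $j+2$ exists, then $z_{j+2}\rho_{j+2}\ge z_{j+1}\rho_{j+1}/W>1/W$. All remaining runs therefore contribute at most $e^{-1/W}\le W$.

**Step 2: $\int_0^{x_T}a\ge\min\{W,1\}/4$.** A stage-$h$ piece has length at most $\delta_h$. Indeed, by (3) and Jensen's inequality, the integral of $a$ over that length is
$$
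\delta_h\frac hH\int_0^1e^{\eta_hs}\,ds\ge\delta_h\frac hHe^{\eta_h/2}=\delta_h,
$$
which ends the stage. A run has at most one piece in each stage. It follows that
$$
\text{a run contained in stages }H,\dots,h\text{ has weight less than }2^{-h}. \tag{6}
$$
If stage $H$ is unfinished, then $a\equiv1$ and the integral equals $x_T\ge W$. If the first unfinished stage is $h<H$, the integral is at least $\delta_{h+1}=2^{-h}/4\ge W/4$, by (6). If all stages finish, it is at least $\delta_1=1/4$.

**Step 3: $\nu$ has total mass at most $5H$.** Let $r_h$ count the runs whose right endpoint lies in the interior of stage $h$. That stage has at most $1+r_h$ pieces. Every counted run is followed by another run. By (6), a run counted in $r_h$ has weight below $2^{-h}$, and all runs before it have weight below $1$.

Apply (5) up to the last counted run. The first run, which (5) omits, contributes at most $H$ to $\sum_hhr_h$. Thus
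$$
\sum_{h=1}^Hh\,r_h\le L+H .
$$
By (3), the mass of a stage-$h$ piece is $h/H$ plus $\eta_h/\delta_h$ times the integral of $a$ over the piece. The total mass is therefore at most
$$
\sum_{h=1}^H\left((1+r_h)\frac hH+\eta_h\right)\le\frac{H+1}2+\frac{L+H}H+2\ln\frac{H^H}{H!}\le5H,
$$
using $L\le H^2$ and $H!\ge(H/e)^H$.

**Step 4: the score.** Every accepted unit is fresh by the definition of a run. Suppose offer $t$ belongs to a run with left endpoint $y$. By Step 3, it is accepted with probability $\nu([y,x_t))/(5H)$. This is at least $a(x)/(5H)$ for every $x\in[x_{t-1},x_t)$, an interval of length $c_t$. Summing over offers and using Steps 2 and 1,
$$
\text{score}\ge\frac1{5H}\int_0^{x_T}a(x)\,dx\ge\frac{\min\{W,1\}}{20H}\ge\frac F{100H}. \qquad ∎
$$
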